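# A SHORT PROOF OF THE OPTIMAL RECONSTRUCTION THEOREM FOR PARTIALLY OBSERVED FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

Liebl and Kneip reconstruct a random function from a fragment by extending the fragment's principal components. Their main theorem gives the orthogonality and variance of the prediction error, the optimality of the predictor, and a Gaussian formula for the error variance. We derive all three parts from one orthogonal projection, without the pointwise Karhunen–Loève expansion or a general mixing covariance inequality. The Gaussian formula follows by comparing two least squares problems and comes with an explicit relative error bound. An example shows that the mixing property used in the original proof of that formula cannot be replaced by decay of autocovariances.

*AMS 2000 subject classifications:* Primary 62M20, 62H25, 62M10, 60G15

*Keywords and phrases:* functional data analysis, best linear prediction, orthogonal projection, strong mixing

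## 1. Introduction.

Let $(X_t)_t$ be a stationary series of centered random functions on $I_0=[a,b]$. Suppose that only the restriction $X_t^{\mathrm S}$ of $X_t$ to a small interval $I_{\mathrm S}$ is observed, and that $X_t(u)$ is wanted on a larger interval $I_{\mathrm L}\subseteq I_0$. Liebl and Kneip (preprint), henceforth LK, predict $X_t(u)$ by a series in the principal component scores of $X_t^{\mathrm S}$. Their main result, Theorem 2.2, shows that the error is orthogonal to the fragment and that no continuous linear functional predicts better. For Gaussian series it also expresses the error variance through two curves conditioned to agree on $I_{\mathrm S}$.

Our contribution is a short, self-contained proof of this theorem. The predictor is the Fourier series of $X_t(u)$ in an orthogonal basis, so its error variance is the value of a least squares problem. This gives the first two parts. The conditional moment in the third part is the value of the same problem for $(X_t-X_s)/\sqrt2$. The two objective functions agree up to a factor close to one, and hence so do their infima.

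One point about the hypotheses needs care. LK's weak dependence assumption, A2, lists only bounds on autocovariances, whereas their proof of the third part uses strong mixing. We prove an inequality that requires no weak dependence condition and gives their formula under geometric strong mixing. Under the autocovariance bounds alone, we show that the formula holds for finite dimensional fragments but is false in general. LK's estimation theory is a separate subject and is not considered here.

Earlier reconstruction methods are due to Goldberg, Ritov and Mandelbaum (2014) and Kraus (2015). The published version of LK, Kneip and Liebl (2020, Theorem 2.3), admits unbounded competitors and states the Gaussian formula only for independent curves. Ofner and Hörmann (2023) adapt its argument to factor models with covariates. The view of linear prediction as projection is classical (see Parzen, 1961). The closest general treatment is that of Klebanov, Sprungk and Sullivan (2021), who define the linear conditional expectation in Hilbert space as a projection and derive spectral approximations to it. Owhadi and Scovel (2015) identify Gaussian conditional covariances with shorted operators, and our comparison of infima is a scalar form of the monotonicity of these operators (Anderson and Trapp, 1975). Bounding a Gaussian correlation by a mixing coefficient is due to Kolmogorov and Rozanov (1960) and rests on the formula of Sheppard (1899). We use these ideas, but prove what we need of them.

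Section 2 states the results and compares the proofs, and Section 3 concludes. The assumptions are listed in Appendix A and all proofs are in Appendix B.

## 2. Optimal prediction as an orthogonal projection.

Throughout, the $X_t$ are centered and have a continuous covariance function $\gamma$ (Assumption SO). In LK the intervals are random but independent of the curves. We condition on them and treat $I_{\mathrm S}=[A,B]$, with $A<B$, and $I_{\mathrm L}\supseteq I_{\mathrm S}$ as fixed. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(I_{\mathrm S})$, and $\ell$ always denotes a continuous linear functional on this space.

Let $(\phi_k)_{k\ge1}$ be an orthonormal basis of $L^2(I_{\mathrm S})$ consisting of eigenfunctions of the covariance operator $\Gamma^{\mathrm S}$ of $X_t^{\mathrm S}$, with eigenvalues $\lambda_k\ge0$. By Fubini's theorem, the scores $\xi_{tk}=\langle X_t^{\mathrm S},\phi_k\rangle$ satisfy

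$$\mathbb E(\xi_{tk}\xi_{tl})=\langle\Gamma^{\mathrm S}\phi_k,\phi_l\rangle=\lambda_k\mathbb 1(k=l).\tag{1}$$

For $u\in I_{\mathrm L}$, LK's predictor is

$$\tilde X_t(u)=\sum_{k\ge1}\xi_{tk}\tilde\phi_k(u),\qquad \tilde\phi_k(u)=\frac{\mathbb E(\xi_{tk}X_t(u))}{\lambda_k},\tag{2}$$

with $\tilde\phi_k=0$ if $\lambda_k=0$. Write $Z_t(u)=X_t(u)-\tilde X_t(u)$ for its error and $s_Z^2(u)=\mathbb E(Z_t(u)^2)$. Finally, let

$$\mathcal H_t=\text{the closure in }L^2(\mathbb P)\text{ of the space of all variables }\ell(X_t^{\mathrm S}).$$

### 2.1. *Theoretical properties.*

The first theorem identifies the predictor. It involves only a single random function.

**Theorem 2.1** (Projection). *For every $u\in I_{\mathrm L}$, the series (2) converges in $L^2(\mathbb P)$ to the orthogonal projection of $X_t(u)$ onto $\mathcal H_t$. In particular,*

$$s_Z^2(u)=\inf_\ell\,\mathbb E\big((X_t(u)-\ell(X_t^{\mathrm S}))^2\big).\tag{3}$$

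Projections are contractions, and $u\mapsto X_t(u)$ is continuous in $L^2(\mathbb P)$. The variance of $\tilde X_t(u)$ is therefore finite and continuous, which is LK's Theorem 2.1.

For a Gaussian series and $t\ne s$, put

$$V_{ts}(u)=\tfrac12\,\mathbb E\big((X_t(u)-X_s(u))^2\,\big|\,X_t^{\mathrm S}=X_s^{\mathrm S}\big).$$

The condition is generally a null event. We give it the usual meaning: Gaussian regression on $X_t^{\mathrm S}-X_s^{\mathrm S}$, evaluated at zero. LK write an additional outer expectation. Conditioning further on the common fragment and then averaging over it returns the same number, by the tower property.

We measure the dependence between two curves by

$$\alpha_h=\sup\big\{|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|:\ F\in\sigma(X_t),\ G\in\sigma(X_{t+h})\big\}.$$

**Theorem 2.2** (Optimal linear prediction). *Let $u\in I_{\mathrm L}$.*

*(a) For every $v\in I_{\mathrm S}$,*

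$$\mathbb E\big(X_t(v)Z_t(u)\big)=0\qquad\text{and}\qquad s_Z^2(u)=\gamma(u,u)-\sum_{k\ge1}\lambda_k\tilde\phi_k(u)^2.\tag{4}$$

*(b) For every $W\in\mathcal H_t$, and in particular for every $W=\ell(X_t^{\mathrm S})$,*

$$\mathbb E\big((X_t(u)-W)^2\big)\ge s_Z^2(u).$$

*(c) If the series is Gaussian (Assumption G), then for all $t\neq s$,*

$$|V_{ts}(u)-s_Z^2(u)|\le2\pi\,\alpha_{|t-s|}\,s_Z^2(u).\tag{5}$$

*Thus $s_Z^2(u)=V_{ts}(u)$ for independent curves. If $\alpha_h=\mathcal O(r^h)$ (Assumption SM), then, uniformly in $u$,*

$$s_Z^2(u)=V_{ts}(u)+\mathcal O(r^{|t-s|}).\tag{6}$$

*Remarks on Theorem 2.2.* The space $\mathcal H_t$ consists of all series $\sum_kc_k\xi_{tk}$ with $\sum_k\lambda_kc_k^2<\infty$. This is the form in which Kneip and Liebl (2020, Section 2.1) represent their unbounded competitors, so (b) covers these too.

The error in (5) is relative. Hence, at any single lag with $2\pi\alpha_{|t-s|}<1$, reconstruction at $u$ is perfect if and only if $V_{ts}(u)=0$.

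The next result describes what remains of (6) under the literal wording of LK's Assumption A2.

**Proposition 2.1** (Covariance decay without mixing). *Consider Gaussian series that satisfy the autocovariance bounds of Assumption CD.*

*(a) If only finitely many $\lambda_k$ are positive, then (6) holds for each $u\in I_{\mathrm L}$.*

*(b) For every $r\in(0,1)$ and $u_0\in I_{\mathrm L}\setminus I_{\mathrm S}$ there is such a series, with smooth paths and all $\lambda_k>0$, for which*

$$s_Z^2(u_0)=1\qquad\text{but}\qquad V_{ts}(u_0)\le\tfrac12\quad\text{for all }t\ne s.$$

### 2.2. *Common features and differences regarding earlier proofs.*

LK first prove convergence of (2) by a variance calculation. For (a) they insert the pointwise Karhunen–Loève expansion, which is usually obtained from Mercer's theorem, and evaluate the expectation of a product of two series. For (b) they represent $\ell$ as an integral and expand the squared error. Here the single observation that the scores form an orthogonal basis of $\mathcal H_t$ replaces all three calculations. Since the target $X_t(u)$ is scalar, we also need none of the pseudo-inverses, range conditions or operator approximations of the general Hilbert space theory. For these two parts the principle is classical, and the gain is in economy.

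For (c) the argument is different. LK apply a mixing covariance inequality to $Z_t(u)$ and $Z_s(u)$. They then introduce the condition $X_t^{\mathrm S}=X_s^{\mathrm S}$ on the ground that each error is independent of its own fragment. For dependent curves this step needs a further estimate, because $Z_t(u)$ may be correlated with the *other* fragment. We compare the two least squares problems before minimizing. Only one correlation between two normal variables then has to be bounded, and the independent and dependent cases are handled together.

## 3. Conclusion.

LK's optimality theorem follows from one projection, applied first to a curve and then to the difference of two curves. Parts (a) and (b) require only second moments. In part (c) the remainder is at most $2\pi\alpha_{|t-s|}$ times the error variance, while decay of autocovariances alone does not even make it tend to zero.

## APPENDIX A: LIST OF ASSUMPTIONS

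Only SO is a standing assumption.

**SO** (Second Order) The series $(X_t)_t$ is strictly stationary. Each $X_t$ is a centered, jointly measurable process with continuous covariance function $\gamma$ on $I_0^2$. In particular, $\mathbb E\|X_t^{\mathrm S}\|^2=\int_{I_{\mathrm S}}\gamma(v,v)\,dv<\infty$. (LK also use continuity of $\gamma$; see the proof of their Theorem 2.1 and their Assumption A5.)

**G** (Gaussianity) The variables $X_t(u)$, for all $t$ and $u$, are jointly normal. Joint normality then extends to their closed linear span, which contains the variables $\ell(X_t^{\mathrm S})$.

**SM** (Strong Mixing) There are $c<\infty$ and $r\in(0,1)$ with $\alpha_h\le cr^h$ for $h\ge1$. This concerns only pairs of curves and is implied by geometric strong mixing of the series at the same rate.

**CD** (Covariance Decay) There are $c<\infty$ and $r\in(0,1)$ such that, for $h\ge1$ and all arguments in $I_0$,

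$$|\mathrm{Cov}(X_t(v),X_{t+h}(w))|\le cr^h,\qquad |\mathrm{Cov}(X_t(v)X_t(v'),\,X_{t+h}(w)X_{t+h}(w'))|\le cr^h.$$

These are the bounds that LK's Assumption A2 places on the curves.

## APPENDIX B: PROOFS

**Proof of Theorem 2.1:** Since $(\phi_k)$ is an orthonormal basis, $\ell(X_t^{\mathrm S})=\sum_k\ell(\phi_k)\xi_{tk}$ almost surely. The partial sums are bounded by $\|\ell\|\,\|X_t^{\mathrm S}\|$, so the series also converges in $L^2(\mathbb P)$. By (1), the scores with $\lambda_k>0$ thus form an orthogonal basis of $\mathcal H_t$, and the other scores vanish. The series (2) is the Fourier series of $X_t(u)$ in this basis, so it converges to the projection. Both sides of (3) are the squared distance from $X_t(u)$ to $\mathcal H_t$. □

**Proof of Theorem 2.2, part (a):** By Theorem 2.1, $Z_t(u)\perp\mathcal H_t$, and Pythagoras' theorem gives the variance formula. It remains to see that $X_t(v)\in\mathcal H_t$. The average of $X_t$ over an interval $J\subseteq I_{\mathrm S}$ lies in $\mathcal H_t$. Its squared distance from $X_t(v)$ is at most $\sup_{w\in J}\mathbb E((X_t(w)-X_t(v))^2)$, which tends to zero as $J$ shrinks to $v$.

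**Part (b):** The projection $\tilde X_t(u)$ is the point of $\mathcal H_t$ nearest to $X_t(u)$.

**Part (c):** The process $D=X_t-X_s$ is centered, Gaussian and continuous in mean square. Theorem 2.1, applied to $D$, gives $D(u)=\tilde D(u)+Z^D(u)$, where $\tilde D(u)$ is a linear series in the scores of $D^{\mathrm S}$. The error $Z^D(u)$ is orthogonal to these scores and hence, by normality, independent of $D^{\mathrm S}$. At $D^{\mathrm S}=0$ the series vanishes and only $Z^D(u)$ remains. With $R_t(\ell)=X_t(u)-\ell(X_t^{\mathrm S})$, formula (3) for $D$ and for $X_t$ therefore reads

$$V_{ts}(u)=\inf_\ell\tfrac12\,\mathbb E\big((R_t(\ell)-R_s(\ell))^2\big),\qquad s_Z^2(u)=\inf_\ell\mathbb E\big(R_t(\ell)^2\big).\tag{7}$$

Fix $\ell$. The variables $R_t=R_t(\ell)$ and $R_s=R_s(\ell)$ are centered and jointly normal with equal variances. Let $\rho$ be their correlation, with $\rho=0$ if the variances vanish. Then

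$$\tfrac12\,\mathbb E\big((R_t-R_s)^2\big)=(1-\rho)\,\mathbb E(R_t^2).\tag{8}$$

If the variances are positive, the pair is, in law and up to scale, the pair of components of a standard planar normal vector along two directions at angle $\arccos\rho$. Both components are positive on a sector of angle $\pi/2+\arcsin\rho$. By rotation invariance,

$$|\rho|\le|\arcsin\rho|=2\pi\,\big|\mathbb P(R_t>0,R_s>0)-\tfrac14\big|\le2\pi\alpha_{|t-s|}.$$

So for every $\ell$ the factor $1-\rho$ in (8) lies in $[1-\delta,1+\delta]$, where $\delta=\min(1,2\pi\alpha_{|t-s|})$. Taking infima and using (7),

$$(1-\delta)\,s_Z^2(u)\le V_{ts}(u)\le(1+\delta)\,s_Z^2(u).$$

This gives (5), and (6) follows because $s_Z^2(u)\le\max_{w\in I_0}\gamma(w,w)$. □

This completes the proof of the main theorem. The rest of the appendix concerns its hypotheses and its interpretation.

**Proof of Proposition 2.1, part (a):** Fix $u$. All $R_t(\ell)$ lie in the span of $X_t(u)$ and finitely many scores. Choose an orthonormal basis of this span, using the same coefficients for every $t$. By CD and Fubini's theorem, the covariances between the basis elements at times $t$ and $s$ are $\mathcal O(r^{|t-s|})$. There are finitely many of them, so $\rho=\mathcal O(r^{|t-s|})$ in (8), uniformly in $\ell$. Now take infima as before.

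**Part (b):** We store distant innovations in components of small amplitude, in the spirit of the non-mixing autoregressions of Andrews (1984). Let $(e_k)_{k\ge1}$ be the orthonormal cosine basis of $L^2(I_{\mathrm S})$, extended to $I_0$ by the same formulas. Let $\chi$ be smooth, with $\chi=1$ on $I_{\mathrm S}$ and $\chi(u_0)=0$. For independent standard normal variables $(\eta_j)_{j\in\mathbb Z}$, set

$$X_t=\sum_{k\in\mathbb Z}\eta_{t+k}f_k,\qquad f_0=1-\chi,\qquad f_k=f_{-k}=r^{2k}\chi e_k\quad(k\ge1).$$

This series and all its termwise derivatives converge uniformly almost surely. Hence $(X_t)_t$ is a stationary Gaussian series with smooth paths. Since $\sup|f_k|\le Cr^{2|k|}$, its covariance function is continuous, and

$$|\mathrm{Cov}(X_t(v),X_{t+h}(w))|\le C^2\sum_{k\in\mathbb Z}r^{2|k|+2|k-h|}\le C^2r^h\sum_{k\in\mathbb Z}r^{|k|}.$$

For centered jointly normal variables,

$$\mathrm{Cov}(N_1N_2,N_3N_4)=\mathbb E(N_1N_3)\mathbb E(N_2N_4)+\mathbb E(N_1N_4)\mathbb E(N_2N_3),$$

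so the second bound in CD holds as well.

On $I_{\mathrm S}$ we have $\phi_k=e_k$, $\xi_{tk}=r^{2k}(\eta_{t+k}+\eta_{t-k})$ and $\lambda_k=2r^{4k}>0$. The value $X_t(u_0)=\eta_t$ is independent of these scores, so $s_Z^2(u_0)=1$.

By symmetry assume $h=t-s\ge1$, and take $\ell(x)=-\tfrac12r^{-2h}\langle x,e_h\rangle$. At $u=u_0$,

$$R_t(\ell)-R_s(\ell)=\tfrac12(\eta_{t+h}+\eta_t-\eta_s-\eta_{s-h}),$$

which has variance one. By (7), $V_{ts}(u_0)\le\frac12$. □

Finally, we check that the convention used for the null event in $V_{ts}$ agrees with elementary conditioning.

**Lemma B.1.** *Under SO and G, with $D=X_t-X_s$,*

$$2V_{ts}(u)=\lim_{\varepsilon\downarrow0}\mathbb E\big(D(u)^2\,\big|\,\|D^{\mathrm S}\|<\varepsilon\big).$$

**Proof of Lemma B.1:** Write $\tilde D(u)=\sum_kc_k\zeta_k$, where the nonzero scores $\zeta_k$ of $D^{\mathrm S}$ are independent $N(0,\mu_k)$ variables. Both $\sum_k\mu_k$ and $\sum_kc_k^2\mu_k$ are finite.

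The event $B_\varepsilon=\{\sum_k\zeta_k^2<\varepsilon^2\}$ has positive probability. Indeed, by Markov's inequality a sufficiently distant tail of the sum is below $\varepsilon^2/2$ with positive probability. The same holds, independently, for the sum of the finitely many other terms.

The event $B_\varepsilon$ is invariant under a sign change of any one score, and $Z^D(u)$ is independent of the scores. All cross terms therefore vanish, and

$$\mathbb E(D(u)^2\mid B_\varepsilon)=\mathbb E(Z^D(u)^2)+\sum_kc_k^2\,\mathbb E(\zeta_k^2\mid B_\varepsilon).$$

The first term is $2V_{ts}(u)$. Given the other scores, $B_\varepsilon$ only imposes an upper bound on $\zeta_k^2$, so $\mathbb E(\zeta_k^2\mid B_\varepsilon)\le\min(\mu_k,\varepsilon^2)$. The sum thus tends to zero by dominated convergence. □
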